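# Small convex tolerance regions in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct convex tolerance regions in $\mathbb R^k$, $k\ge2$, whose content has an exact beta distribution for every absolutely continuous law. For large $n$, with probability at least $1-1/n$, the region for content $t$ has volume at most $1+\varepsilon$ times that of the smallest convex set with probability $t+\varepsilon$. Here $\varepsilon$ does not depend on the law. Up to logarithmic factors it equals $n^{-9/19}$ for $k=2$, $n^{-4/9}$ for $k=3$ and $n^{-2/(k+1)}$ for $k\ge4$. We prove that these exponents are optimal among all convex regions. The factor $1+\varepsilon$ can be dropped at the price of a slower polynomial rate. For this second criterion we obtain the optimal exponents $2/5$ and $1/3$ for $k=2$ and $3$, and bounds that do not match for $k\ge4$.

*Key words and phrases.* Nonparametric tolerance region, minimum volume set, convex set, minimax rate, polytope approximation.

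*AMS subject classification.* 62G15, 62C20, 52A27.

## 1 Introduction

A tolerance region should contain a prescribed part $t$ of an unknown distribution. To be useful it should also be small and have a simple shape. Wilks (1941) showed how to meet the first demand without knowing the distribution. Di Bucchianico, Einmahl and Mushkudiani (2000) addressed the other two by taking, within a given class, the smallest set that contains a given number of observations. They proved that its content behaves asymptotically like that of Wilks' interval.

The least restrictive class they considered is that of all convex sets. For this class their theorem needs dimension two, a bounded density and a unique population minimizer. They pointed out that their method stops there, because convex sets are not a Donsker class in higher dimensions (Dudley (1982)). This leaves the question of how small a valid convex tolerance region can be in general.

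Later work gives several partial answers. Polonik (1997) and Scott and Nowak (2006) control minimum volume sets through uniform convergence of the empirical measure. For bounded densities on a compact set and $k\ge4$, this convergence holds over convex sets at rate $n^{-2/(k+1)}$; see Kur, Dagan and Rakhlin (2019) and Han (2021). It is not uniform over all densities, however, even in the plane. Conformal methods give finite sample validity, with volume bounds under smoothness conditions (Lei, Robins and Wasserman (2013)).

Closest to our aim is the work of Gao, Shan, Srinivas and Vijayaraghavan (2025). They ask for a valid region that, for every distribution, is no larger than the best member of a class with probability $t+\varepsilon$. They show that this is possible for Vapnik–Chervonenkis (VC) classes and impossible for the class of all sets. Convex sets have infinite VC dimension. One can approximate them by polytopes (Dudley (1974)) and then use a VC bound, but this costs a factor $1+\varepsilon$ in volume and gives only $\varepsilon\approx n^{-2/(k+3)}$.

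For the criterion with the factor $1+\varepsilon$ we find the optimal rate, up to logarithms, in every dimension $k\ge2$. The only assumption is absolute continuity. The rate is polynomially faster than $n^{-2/(k+3)}$. For $k\ge4$ it equals the rate for bounded densities. In the plane it is slower than $n^{-1/2}$, which the pointwise asymptotic theory does not reveal. The same region also satisfies the criterion without any volume factor, at a polynomial rate that we show to be optimal, up to logarithms, for $k=2,3$.

The proofs replace uniform convergence by a consequence of optimality. An empirically optimal convex set cannot have many observations just outside its boundary. Otherwise one could capture some of them, and pay for the extra volume by cutting off a light part of the set, or from the permitted slack. The main work is to carry out both exchanges within the convex sets.

Section 2 fixes notation and lists the known facts that we use. Section 3 describes the region and states the results, and Section 4 contains the proofs.

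## 2 Preliminaries

Let $k\ge2$ and let $X_1,\dots,X_n$ be i.i.d. with a distribution $P$ on $\mathbb R^k$ that is absolutely continuous with respect to Lebesgue measure $V$. Write $P_\ell$ for the empirical distribution of the first $\ell$ observations. The generalized quantile function of Einmahl and Mason (1992) is
$$U(s)=\inf\{V(A):A\text{ convex},\ P(A)\ge s\}\in(0,\infty),\qquad 0<s<1 .$$
Fix $t,\alpha\in(0,1)$. A possibly randomized region $R=R(X_1,\dots,X_n)$ is called *$(\varepsilon,\eta)$-small* if it is convex and, for every absolutely continuous $P$,
$$\mathbb P\{P(R)\ge t\ \text{ and }\ V(R)\le(1+\eta)U(t+\varepsilon)\}\ge1-\alpha. \tag{1}$$

Convex bodies, including polytopes, are compact and have non-empty interior. The closed unit ball is $\mathbb B$. The class $\mathcal P_N$ consists of the intersections of at most $N$ closed halfspaces, including $\mathbb R^k$. Positive constants $c,C$ may change from line to line. They depend only on $k$, except in the proof of Theorem 3, where they may also depend on $t$ and $\alpha$.

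We use four known facts.

**F1** (Dudley (1974), after an affine normalization). For $N\ge C$, every convex body $A$ lies in a polytope with at most $N$ facets and volume at most $(1+CN^{-2/(k-1)})V(A)$.

**F2** (McMullen (1970); for flags, Billera and Ehrenborg (2000)). A polytope with at most $N$ facets, or at most $N$ vertices, has at most $CN^{\lfloor k/2\rfloor}$ complete flags. Barycentric subdivision therefore cuts the polytope, and its boundary, into at most that many simplices.

**F3** (Haussler and Welzl (1987)). Let $\nu$ be a finite measure, $\mathcal G$ a vector space of measurable functions of dimension at most $k+1$, and $q\ge1$. There is a set of at most $Cq\log(2q)$ points, called a *net*, that meets every set $\{g>0\}$, $g\in\mathcal G$, carrying more than a fraction $1/q$ of the mass of $\nu$.

**F4** (relative VC inequalities; see Boucheron, Bousquet and Lugosi (2005), Section 5.1). Suppose a class of sets picks out at most $s$ subsets from any $2\ell$ points, and put $\Lambda=\log(8s/\zeta)$. With probability at least $1-\zeta$, all sets $D$ in the class satisfy
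$$|P(D)-P_\ell(D)|\le C\big(\sqrt{P_\ell(D)\Lambda/\ell}+\Lambda/\ell\big).$$

## 3 Main results

Define
$$\kappa=\Big\lfloor\frac k2\Big\rfloor\frac{k+1}2,\qquad \gamma=\max\Big\{2+\Big(\frac{k-1}{k+1}\Big)^2,\ \frac{k+1}2\Big\}.$$
Thus $\gamma=19/9$ for $k=2$, $\gamma=9/4$ for $k=3$, and $\gamma=(k+1)/2$ for $k\ge4$.

The first result is geometric. It replaces a convex body by a simple polytope with little loss of mass and no increase in volume, whatever the measure.

**Theorem 1** *Let $A$ be a convex body, $\nu$ any Borel probability measure and $0<\mu\le1$. There is a polytope $Q$ with at most $C(\mu^{-1}\log(2/\mu))^\kappa$ facets such that $V(Q)\le V(A)$ and $\nu(A\setminus Q)\le\mu$.*

We now define the tolerance region. Put $\ell=\lfloor n/\log n\rfloor$ and $b=(\log n)^2/\sqrt n$. A *chain* consists of sets $Q_0=\mathbb R^k,Q_1,\dots,Q_J$ with $Q_j\in\mathcal P_{2^j}$, together with numbers $\theta_j\in(0,1]$. Its *penalty* is
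$$\operatorname{pen}=\sum_{j=1}^J\Big\{\theta_jP_\ell(Q_j\triangle Q_{j-1})+\frac{2^j(\log n)^2}{\theta_j\ell}\Big\}.$$
A polytope $Q$ is *certified* if it is the last set of a chain with $P_\ell(Q)-\operatorname{pen}\ge t+2b$.

Let $\widehat Q$ be a certified polytope of minimum volume. Given an integer $r$, let $R_n$ be the smallest homothetic copy of $\widehat Q$ about its centroid that contains $r$ of the observations $X_{\ell+1},\dots,X_n$. Penalized minimum volume sets go back to Scott and Nowak (2006). The last step is Wilks' method applied to a split sample, as in Vovk (2012).

**Theorem 2** *There are $K=K(k)$ and $n_0=n_0(k,t)$ such that the following holds for $n\ge n_0$, $1\le r\le(n-\ell)(t+b)$ and every absolutely continuous $P$.*

*(a) $R_n$ is a polytope, and $P(R_n)$ has the $\mathrm{Beta}(r,n-\ell+1-r)$ distribution.*

*(b) With probability at least $1-1/n$,*
$$V(R_n)\le(1+\varepsilon)U(t+\varepsilon),\qquad\text{where }\varepsilon=n^{-1/\gamma}(\log n)^K.$$

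*(c) With probability at least $1-1/n$,*
$$V(R_n)\le U(t+\varepsilon),\qquad\text{where }\varepsilon=n^{-1/(\kappa+1)}(\log n)^K.$$

For large $n$, choosing $r$ for confidence level $1-\alpha/2$ makes $R_n$ $(\varepsilon,\varepsilon)$-small in case (b) and $(\varepsilon,0)$-small in case (c). The next theorem gives the converse.

**Theorem 3** *There are $c,\varepsilon_0>0$, depending on $k,t,\alpha$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(a) If an $(\varepsilon,\varepsilon)$-small region exists, then $n\ge c\,\varepsilon^{-\gamma}$.*

*(b) If an $(\varepsilon,0)$-small region exists, then $n\ge c\,\varepsilon^{-(k+3)/2}$.*

Theorems 2(b) and 3(a) together form the main result. Table 1 summarizes the rates.

| | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| $(\varepsilon,\varepsilon)$-small | $n^{-9/19}$ | $n^{-4/9}$ | $n^{-2/(k+1)}$ |
| $(\varepsilon,0)$-small | $n^{-2/5}$ | $n^{-1/3}$ | between $n^{-2/(k+3)}$ and $n^{-1/(\kappa+1)}$ |

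Table 1: The smallest attainable $\varepsilon$, up to logarithmic factors.

**Remark 1** Take $r=\lceil(n-\ell)(t+z/\sqrt n)\rceil$ with $z$ fixed. Theorem 2(a) gives
$$\sqrt n\,(t-P(R_n))+z\xrightarrow{d}N(0,t(1-t)),$$
and $\mathbb EP(R_n)=t+O(1/n)$ if $z=0$. So the conclusions of Theorem 4 of Di Bucchianico et al. (2000) hold for $R_n$ in every dimension, without their boundedness and uniqueness conditions. If $U$ is continuous at $t$, then also $V(R_n)\to U(t)$ in probability.

**Remark 2** No convex hull of observations can be uniformly valid. Fix $n$ and let $P$ be uniform on a spherical shell whose thickness tends to zero. The event that a new point lies in the hull of the sample is closed and has probability zero under the limit law. Hence the expected content of the hull tends to zero. We make no claim about the limit law of the unmodified minimum volume set for a fixed $P$.

**Remark 3** We have not optimized the logarithms, and we do not claim that $\widehat Q$ can be computed efficiently.

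## 4 Proofs

**Proof of Theorem 1** Apply F3 to the restriction of $\nu$ to $A$ and the affine functions, with $q=(k+1)/\mu$. Let $Z\subset A$ be the convex hull of the net and of $k+1$ affinely independent points of $A$. Put the origin in the interior of $Z$. Every open halfspace $H$ disjoint from $Z$ satisfies $\nu(A\cap H)\le\mu/(k+1)$.

By F2, both $\partial Z$ and the polar polytope $Z^\circ$ can be cut into at most
$$F=C(\mu^{-1}\log(2/\mu))^{\lfloor k/2\rfloor}$$
simplices. Put $W=V(A\setminus Z)$. If $W=0$, take $Q=Z=A$. Assume now that $W>0$.

For a simplex $\sigma$ in the subdivision of $Z^\circ$, the polar set $\sigma^\circ$ is an intersection of at most $k+1$ halfspaces containing $Z$. Hence $\nu(A\setminus\sigma^\circ)\le\mu$. The sets $\sigma^\circ$ have intersection $Z$. So for some $\sigma$ the body $A'=A\cap\sigma^\circ\supset Z$ satisfies
$$\nu(A\setminus A')\le\mu,\qquad V(A')\le V(A)-W/F .$$

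It remains to enclose $A'$ in a polytope with excess volume at most $W/F$. For each simplex $\tau_i$ in the subdivision of $\partial Z$, put
$$G_i=\{\lambda x:x\in\tau_i,\ \lambda\ge1\},\qquad E_i=A'\cap G_i .$$
The closed convex sets $G_i$ have disjoint interiors and cover the complement of $Z$, and $\sum V(E_i)\le W$. Apply F1 to a sufficiently small neighbourhood of each $E_i$. This gives polytopes $\Pi_i$ with at most $CF^{(k-1)/2}$ facets such that $E_i\subset\operatorname{int}\Pi_i$ and $\sum V(\Pi_i\setminus E_i)\le W/F$.

The closed outer halfspace of a facet of $\Pi_i$ meets $G_i$ in a closed convex set disjoint from $A'$. Choose a closed halfspace that contains $A'$ and misses this set. Let $Q$ be the intersection of all the chosen halfspaces. Then $Q\supset A'$ and $Q\cap G_i\subset\Pi_i$. Hence $Q$ is bounded and $V(Q)\le V(A')+W/F\le V(A)$. It has at most $CF^{(k+1)/2}$ facets. $\square$

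Two lemmas are needed for Theorem 2. The first shows that the gap between a convex body and a suitable circumscribed polytope can be covered by few small convex enlargements of the body. In this lemma and its proof, $x\lesssim y$ means $x\le C(\log(1/\eta))^Cy$. Put
$$d_*=\begin{cases}\eta^{-(k-1)/(k+1)},&k\le4,\\ \eta^{-(k-3)/2},&k\ge5.\end{cases}$$

**Lemma 1** *There is $C_0=C_0(k)$ with the following property. Let $A$ be a convex body, $0<\eta<1/3$ and $d_*\le d\le\eta^{-(k-1)/2}$. Then some polytope $Q\supset A$ with $\lesssim d$ facets is covered by convex sets $B_1,\dots,B_M\supset A$ such that*
$$V(B_i)\le(1+C_0\eta)V(A),\qquad dM\lesssim\eta^{-1}+\eta^{-(k-1)/2}.$$

Step 1 of the proof refines the nearest point construction of Dudley (1974) and Bronshtein and Ivanov (1975). Step 2, like the preceding proof, uses the device of triangulating a polytope determined by a net (Clarkson (1988), Matoušek (1992)).

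**Proof** By John's theorem we may assume $\mathbb B\subset A\subset k\mathbb B$. Fix a simplex $\Delta\supset k\mathbb B$. Put $\delta=d^{-2/(k-1)}$. Since $d\ge\eta^{-(k-1)/(k+1)}$ in all cases,
$$1\le\delta/\eta\le d. \tag{2}$$

Let $S$ be surface measure on $\partial A$, and $e(p)$ a measurably chosen outer unit normal at $p\in\partial A$. For $y\in\mathbb R^k$ and $T\subset\Delta$ define
$$f_y(p)=\langle y-p,e(p)\rangle_+,\qquad F_T=\sup_{y\in T}f_y,\qquad \operatorname{cost}(T)=\int F_T\,dS,$$
with $F_\emptyset=0$. Note that $f_y\le\operatorname{dist}(y,A)$.

Let $\lambda(p)p$ be the last point of the closed convex hull of $A\cup T$ on the ray through $p$. Then $\lambda(p)\le C$ and $(\lambda(p)-1)\langle p,e(p)\rangle\le F_T(p)$. Consequently
$$V(\operatorname{conv}(A\cup T))-V(A)=\frac1k\int(\lambda^k-1)\langle p,e(p)\rangle\,dS\le C\operatorname{cost}(T). \tag{3}$$

*Step 1: a first polytope.* Let $\pi$ be the nearest point projection onto $A$, which is 1-Lipschitz. For $z$ in a fixed large ball put
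$$H_z=\{x:\langle x-\pi(z),z-\pi(z)\rangle\le0\}\supset A,$$
and let $\Omega(y)=\{z:y\notin H_z\}$. By F3, intersecting $\Delta$ with $\lesssim d$ of the sets $H_z$ gives a polytope $Q^0\supset A$ such that $V(\Omega(y))\le1/d$ for all $y\in Q^0$.

Suppose $x\in\Delta$ and $\operatorname{dist}(x,A)\ge h>0$. Let $e$ be the unit vector along $x-\pi(x)$, and consider the tube of points
$$z=x+se+w,\qquad 1\le s\le2,\quad w\perp e,\quad|w|<\sqrt h .$$
For these points $|z-x|<s+h\le\operatorname{dist}(z,A)=\operatorname{dist}(z,H_z)$. So the tube lies in $\Omega(x)$. Its volume is $ch^{(k-1)/2}$, and therefore
$$\operatorname{dist}(y,A)\le C\delta\qquad(y\in Q^0). \tag{4}$$
Note also that $\pi$ maps the tube into the ball of radius $\sqrt h$ about $\pi(x)$.

Now let $h\ge\delta^2$ and $p\in\partial A$, and let $y,y'\in Q^0$ satisfy $f_y(p),f_{y'}(p)\ge2h$. Let $\Theta$ be the convex hull of $y$, $y'$, $(y+p)/2$ and $(y'+p)/2$. Every $x\in\Theta$ lies in $Q^0$, has distance at least $h$ from $A$, and satisfies $\Omega(x)\subset\Omega(y)\cup\Omega(y')$.

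By (4), points of $\Theta$ at mutual distance at least $C\sqrt h$ have projections more than $2\sqrt h$ apart, and hence disjoint tubes. These tubes have total volume at most $2/d$. A maximal separated set in $\Theta$ has at least $c|y-p|/\sqrt h$ points. It also has at least $c\operatorname{area}(p,y,y')/h$ points, where the area is that of the triangle. We obtain
$$|y-p|\,h^{(k-2)/2}\le C/d,\qquad\operatorname{area}(p,y,y')\,h^{(k-3)/2}\le C/d. \tag{5}$$

*Step 2: from a partition to a cover.* Let $(T_j)$ be a finite partition of $Q^0\setminus A$, and put $q_j=1+\operatorname{cost}(T_j)/\eta$. Apply F3, with $q=q_j$, to the measure $F_{T_j}dS$ and the sets $\{f_x>0\}$. Intersect $\Delta$ with the supporting halfspaces of $A$ at the net points. This gives a polytope $Z_j\supset A$ with $\lesssim q_j$ facets such that
$$\int_{\{f_x>0\}}F_{T_j}\,dS\le\eta\qquad(x\in Z_j).$$

By F2, $Z_j$ is a union of $\lesssim q_j^{\lfloor k/2\rfloor}$ simplices $\sigma$. If $y\in\sigma$ and $f_y(p)>0$, then $f_x(p)>0$ for some vertex $x$ of $\sigma$. Hence $\operatorname{cost}(\sigma\cap T_j)\le(k+1)\eta$. By (3), each set $\operatorname{conv}(A\cup(\sigma\cap T_j))$ has volume at most $(1+C_0\eta)V(A)$. These sets, together with $A$, cover $Q=Q^0\cap\bigcap_jZ_j$.

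It therefore suffices to find a partition with
$$\sum_jq_j\lesssim d,\qquad d\sum_jq_j^{\lfloor k/2\rfloor}\lesssim\eta^{-1}+\eta^{-(k-1)/2}. \tag{6}$$

*Step 3: choice of the partition.* For $k\le3$ use a single part. Then $q_1\le C\delta/\eta$ by (4), and (6) follows from (2) and $d\delta\le1$.

Let $k\ge4$ and put $\delta_1=d^{-2/(k-2)}$, so that $\delta^2\le\delta_1\le\delta$. For $\rho\in[\delta,1]$, partition $Q^0\setminus A$ by a grid of cubes of diameter $\rho$. By (4) there are at most $C\rho^{-(k-1)}$ non-empty parts. Let $\varphi_j$ be the integral of $F_{T_j}$ over $\{p:\operatorname{dist}(p,T_j)>\rho\}$.

A ball of radius $s$ has $S$-measure at most $Cs^{k-1}$. Moreover, (5) gives
$$f_y(p)\le2\delta^2+C\delta_1|y-p|^{-2/(k-2)}\qquad(y\in Q^0).$$
If $\operatorname{dist}(p,T_j)>\rho$, the distances from $p$ to the points of $T_j$ differ by at most a factor 2. Since $2/(k-2)<k-1$, integration yields
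$$\varphi_j\le C\delta_1,\qquad\operatorname{cost}(T_j)\le C\delta\rho^{k-1}+\varphi_j. \tag{7}$$
We distinguish three cases. In the first two, $\rho^{k-1}\ge\eta/\delta\ge1/d$, so $\rho\ge\delta$ as required.

*Case 1: $\delta_1\le\eta$.* Take $\rho^{k-1}=\eta/\delta$. There are at most $C\delta/\eta$ parts, and each $q_j\le C$. Then (6) follows from (2) and
$$d\delta/\eta=d^{(k-3)/(k-1)}/\eta\le\eta^{-(k-1)/2}.$$

*Case 2: $\delta_1>\eta$ and $k\ge5$.* Take $\rho^{k-1}=\delta_1/\delta$. Then $q_j\le C\delta_1/\eta$, so $\sum q_j\le C\delta/\eta\le Cd$. Also
$$d\sum_jq_j^{\lfloor k/2\rfloor}\le Cd\,\frac{\delta}{\delta_1}\Big(\frac{\delta_1}\eta\Big)^{k/2}=C\delta\eta^{-k/2}.$$
Since $d\ge d_*$, we have $\delta\le\eta^{(k-3)/(k-1)}\le\eta^{1/2}$, and (6) follows.

*Case 3: $\delta_1>\eta$ and $k=4$.* Now $\delta=d^{-2/3}$, $\delta_1=1/d$ and $\eta^{-3/5}\le d<\eta^{-1}$. Take $\rho=d^{-1/6}$, so that there are at most $Cd^{1/2}$ parts.

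Fix $p$ and $h\ge\delta^2$. Consider the points $y\in Q^0$ with $|y-p|\ge\rho$ and $f_y(p)\ge2h$. By (5) they lie within $C/(dh)$ of $p$, and any two of them span with $p$ a triangle of area at most $C/(d\delta)=C\rho^2$. So they all lie within $C\rho$ of one line through $p$, and they meet at most $C/(dh\rho)$ parts. Integrating this count over $\delta^2\le h\le C\delta$ gives
$$\sum_{j:\ \operatorname{dist}(p,T_j)>\rho}F_{T_j}(p)\lesssim d^{1/2}\delta^2+\frac1{d\rho}=2d^{-5/6}.$$
Thus $\sum\varphi_j\lesssim d^{-5/6}$, and $\sum\varphi_j^2\lesssim d^{-11/6}$ by (7). Since $\delta\rho^3=d^{-7/6}$, we get $\sum q_j\lesssim d^{1/2}+\delta/\eta\le2d$ and
$$d\sum_jq_j^2\lesssim d^{3/2}+d^{-5/6}\eta^{-2}\le2\eta^{-3/2}.$$
This proves (6) in the last case. $\square$

From here until the end of the proof of Theorem 2, $x\lesssim y$ means $x\le C(\log n)^Cy$, with $C$ independent of $K$.

**Lemma 2** *Let $A$ be a Borel set, $1\le D\le n$ and $\Psi\ge1$. Suppose that for $d=D$ and for each $d=1,2,4,\dots$ below $D$ there is an intersection $Q(d)$ of $\lesssim d$ closed halfspaces with $d\,P_\ell(Q(d)\triangle A)\lesssim\Psi$. Then $Q(D)$ is the last set of a chain with*
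$$\operatorname{pen}\lesssim\sqrt{\Psi/n}+D/n .$$

**Proof** Choose $i\ge1$ with $2^i\lesssim1$ such that each $Q(d)$ uses at most $2^id$ halfspaces. List $i$ copies of $\mathbb R^k$, followed by $Q(1),Q(2),Q(4),\dots,Q(D)$. The resulting sets satisfy $Q_j\in\mathcal P_{2^j}$, $2^J\lesssim D$ and $2^jP_\ell(Q_j\triangle Q_{j-1})\lesssim\Psi$. With $\theta_j=\min\{1,2^j/\sqrt{n\Psi}\}$, the $j$-th term of the penalty is $\lesssim\sqrt{\Psi/n}+2^j/n$. Sum over $j$. $\square$

**Proof of Theorem 2** We first check that $\widehat Q$ exists. For large $n$, a simplex containing the first $\ell$ observations is certified. In every certifying chain $2^J\le\ell$. Along a minimizing sequence we may therefore keep $J$ and the traces of all $Q_j$ on the sample fixed. We may then also keep $Q_0,\dots,Q_{J-1}$ and the $\theta_j$ fixed.

Almost surely the last sets contain a common nondegenerate simplex. Having bounded volume, they are uniformly bounded. A subsequence converges to a polytope in $\mathcal P_{2^J}$ that contains at least the same observations. Since $\theta_J\le1$, adding observations to $Q_J$ cannot decrease $P_\ell(Q_J)-\operatorname{pen}$, so the limit is certified. The minimization problem is semialgebraic, so a minimizer can be selected measurably.

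Given the first $\ell$ observations, the gauge function of $\widehat Q$ about its centroid has a continuous distribution under $P$. Hence $P(R_n)$ is distributed as the $r$-th order statistic of $n-\ell$ independent uniform variables. This proves (a).

Next apply F4, with $\zeta=2^{-j}/(3n)$, to the sets $Q\setminus Q'$ with $Q,Q'\in\mathcal P_{2^j}$. For this class $\Lambda\le C2^j\log n$. So for large $n$, with probability at least $1-1/(3n)$,
$$|(P-P_\ell)(Q\setminus Q')|\le\theta P_\ell(Q\setminus Q')+\frac{2^{j-1}(\log n)^2}{\theta\ell}$$
for all $j\ge1$, all such $Q,Q'$ and all $\theta\in(0,1]$. Summing along a chain shows that every certified polytope then has content at least $t+2b$.

By Hoeffding's inequality, outside a further event of probability $1/(3n)$, the polytope $\widehat Q$ contains at least $r$ of the remaining observations, and so $R_n\subset\widehat Q$. For (b) and (c) it thus suffices to find, with probability at least $1-1/(3n)$, a certified polytope of the required volume.

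Put
$$G(v)=\max\{P_\ell(A):A\text{ convex},\ V(A)\le v\}.$$
For $\varepsilon$ as in (b) or (c), and any fixed $v>U(t+\varepsilon)$, Hoeffding's inequality for a single set gives
$$G(v)\ge t+3\varepsilon/4 \tag{8}$$
with probability at least $1-1/(3n)$. The maximizers used below can be taken to be convex hulls of at least $k+1$ observations, and so are almost surely convex bodies.

Let $A$ be such a maximizer, at any volume. Apply Theorem 1 with $\nu=P_\ell$ and $\mu=d^{-1/\kappa}$, where $1\le d\le n$. It gives a polytope $Q(d)$ with $\lesssim d$ facets and $V(Q(d))\le V(A)$. Maximality implies $P_\ell(Q(d))\le P_\ell(A)$, and therefore
$$P_\ell(Q(d)\triangle A)\le2P_\ell(A\setminus Q(d))\le2d^{-1/\kappa}. \tag{9}$$

*Proof of (c).* Fix $v>U(t+\varepsilon)$, assume (8), and let $A$ attain $G(v)$. By (9), Lemma 2 applies with $D=(\varepsilon/4)^{-\kappa}$ and $\Psi=\varepsilon^{1-\kappa}$. It gives
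$$\operatorname{pen}\lesssim\varepsilon\big(\sqrt{\varepsilon^{-\kappa-1}/n}+\varepsilon^{-\kappa-1}/n\big),$$
so $\operatorname{pen}\le\varepsilon/4$ for large $K$. Then
$$P_\ell(Q(D))-\operatorname{pen}\ge t+\varepsilon/4\ge t+2b,$$
and $Q(D)$ is certified. Thus $\mathbb P\{V(R_n)\le v\}\ge1-1/n$. Let $v\downarrow U(t+\varepsilon)$.

*Proof of (b).* Put $\eta=\varepsilon/(C_1\log n)$, with $C_1=C_1(k)$ large, and define
$$v_i=(1+C_0\eta)^{i+1}U(t+\varepsilon),\qquad x_i=G(v_i)-t-\varepsilon/2,\qquad i\ge0.$$
Assume (8) for $v_0$. Then $\varepsilon/4\le x_0\le x_1\le\dots\le1$, so $x_{i+1}\le2x_i$ for some $i\le\log_2(4/\varepsilon)$. Fix this $i$, put $g=x_i$, and let $A$ attain $G(v_i)$. Then $v_{i+1}\le(1+\varepsilon)U(t+\varepsilon)$, and
$$P_\ell(B\setminus A)\le g\quad\text{for all convex }B\supset A\text{ with }V(B)\le(1+C_0\eta)V(A). \tag{10}$$

We verify the conditions of Lemma 2 with
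$$D=\eta^{-(k-1)/2},\qquad\Psi=g\varepsilon^{1-\gamma}\ge\varepsilon^{2-\gamma}/4\ge1 .$$

- If $d<d_*$ and $k\ge5$, use $Q(d)=\mathbb R^k$. This suffices because $d_*\lesssim\varepsilon^{2-\gamma}$.
- If $d<d_*$ and $k\le4$, use (9). The quantity $d_*^{1-1/\kappa}$ equals $\eta^{-1/9}$, $\eta^{-1/4}$ and $\eta^{-12/25}$ for $k=2,3,4$. In each case it is $\lesssim\varepsilon^{2-\gamma}$.
- If $d_*\le d<D$, use Lemma 1. By (10), $d\,P_\ell(Q(d)\setminus A)\le dMg\lesssim\Psi$.
- If $d=D$, use F1 to obtain $Q(D)\supset A$ with at most $CD$ facets and volume at most $(1+C_0\eta)V(A)$. By (10), $D\,P_\ell(Q(D)\setminus A)\le Dg\lesssim\Psi$.

Lemma 2 now gives
$$\operatorname{pen}\lesssim\sqrt{g\varepsilon}\,\sqrt{\varepsilon^{-\gamma}/n}+\varepsilon\cdot\varepsilon^{-\gamma}/n .$$
Since $\varepsilon\le4g$ and $\varepsilon^{-\gamma}/n=(\log n)^{-K\gamma}$, we have $\operatorname{pen}\le g$ for large $K$. Therefore
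$$P_\ell(Q(D))-\operatorname{pen}\ge G(v_i)-g=t+\varepsilon/2\ge t+2b .$$
So $Q(D)$ is certified, and its volume is at most $v_{i+1}$. $\square$

**Proof of Theorem 3** We use perturbed balls, as is customary in convex set estimation (see Brunel (2018)). The additional difficulty is that a region may give up part of the ball in exchange for volume elsewhere.

Let $c_0$ be a small constant, and let $\delta,\eta>0$ be small. Suppose that $m$ satisfies
$$60\varepsilon\le m\le c_0\delta^{(k-1)/(k+1)}, \tag{11}$$
and that
$$\eta\le c_0\delta^{(k+1)/2}\qquad\text{or}\qquad\eta m\le c_0\delta\varepsilon. \tag{12}$$
We show that the existence of an $(\varepsilon,\eta)$-small region $R$ implies
$$n\ge c\,m\,\delta^{-(k-1)/2}\varepsilon^{-2}. \tag{13}$$

*The sets.* Choose an even number $d\asymp\delta^{-(k-1)/2}$ of points $x_i$ with $|x_i|=1+\delta$ such that the caps
$$\Gamma_i=\{s\in\partial\mathbb B:\langle x_i,s\rangle\ge1\}$$
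are disjoint. No tangent hyperplane separates two of the $x_i$ from $\mathbb B$. Hence every segment $[x_i,x_j]$ with $i\ne j$ meets $\mathbb B$, and the spikes $\operatorname{conv}(\mathbb B\cup\{x_i\})\setminus\mathbb B$ are disjoint.

It follows that the union $A_I$ of $\mathbb B$ and the spikes indexed by $I\subset\{1,\dots,d\}$ is convex. Its volume is $V(\mathbb B)+|I|u$, where $u\asymp\delta^{(k+1)/2}\asymp\delta/d$.

*The distributions.* Put $a=30\varepsilon/m\le1/2$ and $w=t+\varepsilon-m(1+a)/2$. For $|I|=d/2$, let the measure $\nu_I$ place

- mass $w$ uniformly on $\partial\mathbb B$;
- mass $(1+a)m/d$ at each $x_i$ with $i\in I$;
- mass $(1-a)m/d$ at each $x_i$ with $i\notin I$.

Then $\nu_I(A_I)=t+\varepsilon$. Spread the remaining mass $1-w-m>0$ uniformly over a very large ball. Let $P_I$ be the convolution of the resulting law with the uniform law on $\eta\mathbb B$. It is absolutely continuous, and its quantile function satisfies
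$$U(t+\varepsilon)\le V(A_I+\eta\mathbb B)\le V(A_I)+C\eta .$$

*A successful region nearly determines $I$.* Suppose the event in (1) occurs under $P_I$. Then $V(R)\le C$, so the diffuse component contributes at most $\varepsilon$ to $P_I(R)$ if the large ball is large enough. Hence the closed convex set $R'=\overline R+\eta\mathbb B$ satisfies $\nu_I(R')\ge t-\varepsilon$.

Put
$$E=\partial\mathbb B\setminus R',\qquad\mu=\nu_I(E),\qquad I'=\{i:x_i\in R'\},\qquad j=|I'|-|I| .$$
The last inequality can be written as
$$\mu+\frac md\big(a|I\triangle I'|-j\big)\le2\varepsilon. \tag{14}$$
In particular $\mu\le2\varepsilon+m/2\le m$.

A point $z\in\mathbb B\setminus R'$ lies in an open halfspace disjoint from $R'$. This halfspace meets the sphere in a cap contained in $E$. Therefore $|z|\ge1-C\mu^{2/(k-1)}$ and $z/|z|\in E$. It follows that
$$V(\mathbb B\setminus R')\le C\mu\,m^{2/(k-1)}$$
and that $R'\supset\frac12\mathbb B$. Comparing support functions gives $\overline R\supset\frac14\mathbb B$. So $R'\subset(1+4\eta)\overline R$, and $V(R')\le V(A_I)+C\eta$.

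For $i\in I'$, a point of the $i$-th spike outside $R'$ lies on a segment from $x_i$ to $E\cap\Gamma_i$. These segments fill a volume
$$\frac1k\int_{E\cap\Gamma_i}(\langle x_i,s\rangle-1)\,ds,$$
and the sum over $i$ is at most $C\delta\mu$. Since $V(A_{I'})\le V(R')+V(A_{I'}\setminus R')$, we conclude that
$$ju\le C\eta+C\mu\big(\delta+m^{2/(k-1)}\big). \tag{15}$$

We claim that $jm/d\le\mu+\varepsilon$. We may assume $j\ge1$. Multiply (15) by $m/(ud)\asymp m/\delta$. By (11), the last term becomes at most
$$C\mu\big(m+m^{(k+1)/(k-1)}/\delta\big)\le\mu/2 .$$
Under the first alternative in (12), the term $C\eta$ in (15) is at most $u/2\le ju/2$ and can be absorbed on the left. Under the second, it contributes at most $C\eta m/\delta\le\varepsilon$. This proves the claim. Now (14) gives
$$|I\triangle I'|\le\frac{3\varepsilon d}{am}=\frac d{10}.$$

*Information.* By the Gilbert–Varshamov bound there are at least $e^{cd}$ sets $I$ of size $d/2$ whose pairwise symmetric differences have more than $d/5$ elements. We have shown that $R$ identifies the true one with probability at least $1-\alpha$. The Kullback–Leibler divergence between any two of the $P_I$ is at most $8ma^2$, since this holds before convolution. Fano's inequality gives
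$$(1-\alpha)cd\le8nma^2+\log2,$$
which is (13) for small $\delta$.

*Choice of parameters.* For small $\varepsilon$, each of the following choices satisfies (11) and (12).

1. Take $\eta=\varepsilon$, $\delta=(\varepsilon/c_0)^{2/(k+1)}$ and $m=c_0\delta^{(k-1)/(k+1)}$. Then (13) gives $n\ge c\,\varepsilon^{-2-((k-1)/(k+1))^2}$.
2. Take $\eta=\varepsilon$, $m=60\varepsilon$ and $\delta=m/c_0$. Then $n\ge c\,\varepsilon^{-(k+1)/2}$.
3. Take $m=60\varepsilon$, $\delta=(m/c_0)^{(k+1)/(k-1)}$ and $\eta=c_0\delta/60$. Then $n\ge c\,\varepsilon^{-(k+3)/2}$.

The first two choices prove (a). The third proves (b), because an $(\varepsilon,0)$-small region is $(\varepsilon,\eta)$-small for every $\eta>0$. $\square$
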